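\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title[The Natural Greedy Algorithm on Gaussian data]{A limit law for the projectors of the\\Natural Greedy Algorithm on Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Natural Greedy Algorithm (NGA) of Dereventsov and Webster replaces best approximation in a Banach space by linear projectors $\R_n$ built from norming functionals. Their norms can grow exponentially, yet are small in computations. We determine their size on random data. Let $1\le p<\infty$, $p\ne2$, and run the NGA in $\ell_p^N$ on $M$ independent standard Gaussian vectors, where $N\le M=O(N)$. If $n\ge1$ and $t=n/N$ stays away from $1$, then with high probability the Euclidean operator norm of $\R_n$ is
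\[
\sqrt{(1+\kappa t)(1+\kappa(1-t))}+\kappa\sqrt{t(1-t)}+o(1),
\]
with an explicit constant $\kappa=\kappa(p)$. The largest value of this limit is $1+\kappa$, which equals $\pi/2$ for $p=1$. In the same setting we find the limiting singular value distribution, which is of Wachter type, and the limiting error curve. We also show that on such data the NGA is a weak Orthogonal Greedy Algorithm with a dimension-free parameter.
\end{abstract}

\maketitle

\section{Introduction}

A reduced basis method receives a set $\F$ in a Banach space and picks elements $f_0,\dots,f_{n-1}$ whose span $V_n$ is close to the rest of the set. The Orthogonal Greedy Algorithm (OGA) always picks the element farthest from $V_n$, and its error is well understood in terms of Kolmogorov widths \cite{BCD,DPW}. Outside Hilbert spaces, however, each distance is the value of a convex program. In the uniform norm, the Empirical Interpolation Method (EIM) \cite{BMNP} avoids these programs by measuring interpolation residuals.

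Dereventsov and Webster \cite{DW} carried this economy over to arbitrary norms. Their Natural Greedy Algorithm (NGA) measures $\|\R_nf\|$, where $\R_n$ is a product of $n$ operators $f\mapsto f-F_g(f)g$ and $F_g$ is the norming functional of $g$. The price is that $\R_n$ may magnify errors. They bound its norm by a quantity exponential in $n$. Yet in their examples, with $n\le30$, its norm on the constructed subspaces stays below $4.4$.

This paper asks how large $\R_n$ is for typical data. There is reason to expect growth. For a Gaussian vector $g$ in $\ell_1^N$, a single factor of $\R_n$ already has Euclidean norm close to $\sqrt{\pi/2}$, and we multiply a number of factors proportional to $N$.

We show that the product remains bounded, and we compute its norm. Let $Z$ be a standard normal variable and put
\begin{equation}\label{kappa}
\kappa=\frac{\E|Z|^{2p-2}}{(\E|Z|^p)^2}-1,\qquad 1\le p<\infty,\quad p\ne2.
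\end{equation}
Take between $N$ and $O(N)$ independent standard Gaussian vectors in $\ell_p^N$, and run at most $TN$ steps of the NGA, where $T<1$ is fixed. With high probability all the projectors then have Euclidean norm at most $1+\kappa+o(1)$. Their singular values follow an explicit law that depends on $p$ only through $\kappa$.

Most related work concerns $p=\infty$, where the NGA is the EIM, or Gaussian elimination with complete pivoting. Error estimates that involve Lebesgue constants are given in \cite{MMT}. Gilles \cite{Gi} obtains rates for pivoted elimination from determinants, without estimating the projectors. Trefethen and Schreiber \cite{TS} studied elimination on random matrices through experiments and a statistical model. Huang and Tikhomirov \cite{HT} proved that partial pivoting has polynomial growth on Gaussian matrices. Gram--Schmidt projections defined by semi-inner products appear in \cite{Mi}. For finite $p\ne2$ we know of no earlier probabilistic estimate of $\R_n$.

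The proof follows the resolvent of $\R_n\R_n^\top$ through the iterations and borrows four ideas. The Hermite expansion of a coordinatewise nonlinearity is used as for random kernel matrices \cite{CS}. The resolvent is evaluated along characteristics, as in \cite{SW}. Outlying eigenvalues are excluded by a moving barrier \cite{BSS,CT}, with a high power of the resolvent as the potential \cite{LS}. Unselected vectors are treated as Gaussians conditioned on a convex set, as in \cite{HT}. The main additional difficulty is that a greedily selected vector is not Gaussian. We prove that its bias averages out over long blocks of iterations.

Section~\ref{sec:nga} recalls the algorithm and Section~\ref{sec:results} states the results. The proofs are in Appendix~\ref{sec:proofs}.

\section{The Natural Greedy Algorithm}\label{sec:nga}

We work in the real space $\ell_p^N$. We write $\|\cdot\|_p$ for its norm, $|\cdot|$ for the Euclidean norm, and $\dist_p$, $\dist_2$ for the corresponding distances. For a matrix, $\|\cdot\|$ is always the Euclidean operator norm. The norming functional of $g\ne0$ is taken to be
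\[
F_g(f)=\|g\|_p^{1-p}\sum_i\sgn(g_i)|g_i|^{p-1}f_i.
\]

\begin{definition}[Natural Greedy Algorithm \cite{DW}]
Let $\F\subset\ell_p^N$ be finite and let $\R_0=I$. At step $n\ge0$, choose $f_n\in\F$ attaining $\tau_n=\max_{f\in\F}\|\R_nf\|_p$, and set
\[
g_n=\frac{\R_nf_n}{\|\R_nf_n\|_p},\qquad \R_{n+1}f=\R_nf-F_{g_n}(\R_nf)\,g_n.
\]
\end{definition}

The weak version of the NGA or the OGA only requires $f_n$ to attain a given fraction of the relevant maximum. That fraction is the weakness parameter.

\subsection{The operators $\R_n$ in the worst case}
Let $V_n=\spn\{f_0,\dots,f_{n-1}\}$. It is shown in \cite{DW} that $\R_n$ is a projector with kernel $V_n$ and that $F_{g_k}(g_m)=0$ for $k<m$. Conversely, any normalized system with the latter property is produced by the NGA from the set $\{2^{-k}g_k\}$.

An example in \cite{DW} gives exponential growth in $\ell_1$, and it adapts to the other exponents. Let $1\le p<2$ and $0<\alpha<1$. Starting from $u_0=e_0$, put
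\[
g_k=\alpha^{1/p}u_k+(1-\alpha)^{1/p}e_{k+1},\qquad u_{k+1}=c^{-1}\bigl(u_k-F_{g_k}(u_k)g_k\bigr),
\]
where $c^p=(1-\alpha)^p+\alpha^{p-1}(1-\alpha)$. By induction these are unit vectors, and $F_{g_k}$ annihilates $u_m$ and $g_m$ for $m>k$. Hence $\R_nu_0=c^nu_n$ in $\ell_p^{n+1}$, and $c>1$ for small $\alpha$. For $p>2$, take the example for the conjugate exponent and use the system $F_{g_{n-1}},\dots,F_{g_0}$, whose projector is $\R_n^\top$. Thus bounded norms require some assumption on the data.

\section{The Natural Greedy Algorithm on Gaussian data}\label{sec:results}

Fix $p\in[1,\infty)\setminus\{2\}$, $T\in(0,1)$ and $C_0\ge1$. Unless stated otherwise, $\F$ consists of $M$ independent standard Gaussian vectors in $\mathbb R^N$, where $N\le M\le C_0N$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$.

With $\kappa>0$ as in \eqref{kappa} and $0\le t<1$, put
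\begin{gather*}
a=\kappa t,\qquad b=\kappa(1-t),\qquad s=s(t)=(1-t)(1+\kappa t),\\
\lambda_\pm(t)=\Bigl(\sqrt{(1+a)(1+b)}\pm\sqrt{ab}\Bigr)^2.
\end{gather*}

\subsection{Analysis of the operators $\R_n$}

\begin{theorem}\label{thm:norm}
For every $\varepsilon>0$, w.o.p.
\[
\max_{1\le n\le TN}\Bigl|\,\|\R_n\|-\sqrt{\lambda_+(n/N)}\,\Bigr|\le\varepsilon.
\]
In particular, $\|\R_n\|\le1+\kappa+\varepsilon$ for all $n\le TN$.
\end{theorem}

The value $1+\kappa$ is attained by $\sqrt{\lambda_+}$ at $t=1/2$. Some values are
\[
\begin{array}{c|cccccc}
p&1&3&4&5&7&10\\\hline
1+\kappa&\pi/2&3\pi/8&5/3&2.577\ldots&7.086\ldots&38.58\ldots
\end{array}
\]

\begin{theorem}\label{thm:law}
Let $n/N\to t\in(0,1)$. The empirical distribution of the $N-n$ nonzero eigenvalues of $\R_n\R_n^\top$ converges weakly, in probability, to
\[
\Bigl(1-\frac ab\Bigr)_+\delta_1+\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi b\,\lambda(\lambda-1)}\,\mathbf 1_{[\lambda_-,\lambda_+]}(\lambda)\,d\lambda.
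\]
\end{theorem}

Up to a change of variable, this is Wachter's law \cite{Wa} for the principal angles between independent random subspaces. The eigenvalues here describe the angles between $V_n$ and $\spn\{F_{g_k}:k<n\}$, although both spaces are determined by the same vectors.

\subsection{The error curve and relations to the OGA}

\begin{theorem}\label{thm:res}
W.o.p., for all $0\le n\le TN$ and all $f\in\F\setminus\{f_0,\dots,f_{n-1}\}$,
\[
\|\R_nf\|_p=\bigl(1+O(N^{-1/500})\bigr)\,(N\,\E|Z|^p)^{1/p}\sqrt{s(n/N)}.
\]
\end{theorem}

Thus $\tau_n/\tau_0$ follows the curve $\sqrt{(1-t)(1+\kappa t)}$. This curve decreases if $\kappa\le1$, as for $p=1,3,4$. If $\kappa>1$, as for $p=5,7,10$, it first rises to $(1+\kappa)/(2\sqrt\kappa)$.

In general $\|\R_nf\|_p$ is not uniformly comparable to the distance from $f$ to $V_n$ \cite{DW}. On Gaussian data it is.

\begin{corollary}\label{cor:oga}
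There is $C=C(p,T,C_0)$ such that w.o.p. the following hold for all $n\le TN$.
\begin{enumerate}
\item For every $f\in\F$, $\dist_p(f,V_n)\le\|\R_nf\|_p\le C\dist_p(f,V_n)$. Hence these steps realize the weak OGA with parameter $1/C$.
\item If $p<2$, then $\|\R_mf\|_p\le C\|f\|_p$ for all $f\in V_n$ and $m\le n$. Hence $g_0,\dots,g_{n-1}$ has basis constant at most $C+1$ in $\ell_p^N$.
\end{enumerate}
\end{corollary}

The norm in the second part is the extra factor in the convergence estimates of \cite{DW}.

\subsection{Comments on the weak NGA}
If the order of selection is prescribed, the data may have any Euclidean geometry, and only their orientation needs to be random.

\begin{theorem}\label{thm:rot}
Let $\mathcal K\subset\mathbb R^N$ be a deterministic set of at most $N^{C_0}$ vectors containing a fixed basis $h_0,\dots,h_{N-1}$. Let $O$ be a Haar distributed orthogonal matrix, and construct $\R_n$ from $f_n=Oh_n$. Then Theorems~\ref{thm:norm} and~\ref{thm:law} hold. Moreover, w.o.p., for all $n\le TN$ and $f\in O\mathcal K$,
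\[
\|\R_nf\|_p=(1+o(1))\,(\E|Z|^p)^{1/p}N^{\frac1p-\frac12}\sqrt{1+\kappa n/N}\;\dist_2(f,V_n),
\]
where $o(1)$ is uniform in $n$ and $f$.
\end{theorem}

In particular, let $(h_n)$ be the Euclidean greedy sequence of a spanning set $\mathcal K$. Then w.o.p. $(Oh_n)_{n\le TN}$ realizes the weak NGA on $O\mathcal K$ with parameter $1-o(1)$.

\subsection{Concluding remarks}
The results do not cover $n/N\to1$, the case $p=\infty$, or exact greedy selection from $M\gg N$ vectors. Nor do they apply to the deterministic families tested in \cite{DW}. Theorem~\ref{thm:norm} concerns the Euclidean operator norm. For the norm on all of $\ell_p^N$ it gives the bound $(1+\kappa+o(1))N^{|1/2-1/p|}$. We have not optimized the exponents in the error terms.

\appendix
\section{Proofs of main results}\label{sec:proofs}

We treat two models together. In the \emph{greedy model} the NGA runs on the Gaussian set $\F$, and ties have probability zero. In the \emph{ordered model} the elements of $\F$ are taken in a prescribed order.

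Fix $\eta\in(0,1-T)$ and $\epsilon=10^{-3}$. Constants may depend on $p,T,C_0,\eta$ and on any fixed integer exponent in use. The Hilbert--Schmidt, trace and largest-entry norms are $\|\cdot\|_{\rm HS}$, $\|\cdot\|_{\tr}$ and $\|\cdot\|_{\max}$. Transposes do not include complex conjugation.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le N^\theta Y$ w.o.p. for every $\theta>0$. These estimates are uniform in their parameters, so polynomially many of them hold simultaneously. Whenever we integrate one, the variable has moments bounded by powers of $N$, so the exceptional event is negligible.

\subsection{The main proposition}
Define
\[
k=k(t,w)=\frac{(1-t+w)(1+\kappa t-\kappa w)}{1-\kappa w},\qquad z=\frac wk,\qquad\beta=\frac{k-s}{z}.
\]
Since $k(t,0)=s$, the function $\beta$ is analytic at $w=0$. We call the lines $w-t=\mathrm{const}$ \emph{characteristics}. The $t$-derivatives along them are
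\begin{equation}\label{char}
\dot k=\frac{\kappa k}{1-\kappa w},\qquad\dot z=v:=\frac{1-2\kappa w}{k(1-\kappa w)}.
\end{equation}
We also have
\begin{equation}\label{invz}
\frac1z=1+\frac{b(1+a)}{\kappa w}+\frac{a(1+b)}{1-\kappa w}.
\end{equation}
Hence $\partial_wz>0$ on $[0,w_*(t))$, and $1/z\to\lambda_+(t)$ as $w\uparrow w_*(t)$, where
\[
w_*(t)=\frac1\kappa\biggl(1+\sqrt{\frac{a(1+b)}{b(1+a)}}\biggr)^{-1}.
\]
This function is strictly decreasing. Put $w^+(t)=w_*(t+\eta)$ and $z^+(t)=z(t,w^+(t))$. Both are smooth and positive on $[0,T]$. By \eqref{invz} and the identity $\dot z^+=v-(1-\dot w^+)\partial_wz$,
\begin{equation}\label{top}
\frac1{z^+(t)}\le\lambda_+(t)\frac{w_*(t)}{w_*(t+\eta)},\qquad\dot z^+(t)\le v(t,w^+(t))-c,
\end{equation}
with $c>0$.

For $0\le t\le T$ let
\[
\mathcal D_t=[t-T,w^+(t)]\cup\{w\in\mathbb C:\dist(w,[t-T,0])\le\rho\}.
\]
Since $z\le0$ on $[t-T,0]$, we can fix $\rho>0$ so small that $\operatorname{Re}z\le z^+(t)$ on $\mathcal D_t$, and that $|k|$ and $|1-\kappa w|$ are bounded above and away from zero there. A characteristic through a point of $\mathcal D_t$ lies in $\mathcal D_{t'}$ at each earlier time $t'$.

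At step $n$ we always take $t=n/N$. Put
\begin{gather*}
\Sigma_n=\R_n\R_n^\top,\qquad K_n(z)=\Sigma_n(I-z\Sigma_n)^{-1},\\
\delta_n=\sup_{w\in\mathcal D_t}\|K_n(z(t,w))-k(t,w)I\|_{\max}.
\end{gather*}
Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Let $\G_n$ be the $\sigma$-field generated by $f_0,\dots,f_{n-1}$ and their indices. Given $\G_n$, the unselected vectors are independent with law $\gamma(\cdot\,|\,\cC_n)$, where
\[
\cC_n=\{f:\|\R_mf\|_p\le\tau_m\text{ for all }m<n\}
\]
in the greedy model, and $\cC_n=\mathbb R^N$ in the ordered model.

Set $c_0=4^{-1/(1-T)}$ and $B=1+2\sup|\partial_wk/\partial_wz|$, with the supremum over $0\le t\le T$ and $0\le w\le w^+(t)$. Call $n$ \emph{good} if
\begin{itemize}
\item[(G0)] $\gamma(\cC_n)\ge c_0$;
\item[(G1)] $I-z^+(t)\Sigma_n$ is positive definite and $\|K_n(z^+(t))\|\le N^\epsilon$;
\item[(G2)] $|K_n(z^+(t))e_i|^2\le B$ for all $i$;
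\item[(G3)] $\delta_n\le N^{-1/500}$.
\end{itemize}

\begin{proposition}\label{prop:main}
In both models, w.o.p. every $n\le TN$ is good.
\end{proposition}

We first dispose of (G0) and (G2). For a fixed set of $n$ indices, run the NGA on those vectors alone. The probability that the resulting $\cC_n$ has measure below $c_0$ and contains the other $M-n$ vectors is at most $c_0^{M-n}\le4^{-M}$. Summing over the sets of indices shows that (G0) fails with probability at most $2^{-M}$.

Next, (G1) and (G3) imply (G2) for large $N$. With $K=K_n(z^+)$ and $d=N^{-\epsilon}$,
\[
K-K_n(z^+-d)=dK^2(I+dK)^{-1}\ge dK^2/2.
\]
The diagonal entries give $|Ke_i|^2\le B-1+4\delta_n/d\le B$. In particular $0$ is good, since $\Sigma_0=I$, $z^+(0)<1$ and $\delta_0=0$.

Let $\nu$ be the first $n\le TN$ that is not good, with $\nu=\lfloor TN\rfloor$ if there is none. It remains to prove (G1) and (G3) at time $\nu$. Until that is done, estimates for step $n$ are asserted on the event $\{n<\nu\}$.

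Let $n$ be good, $w\in\mathcal D_t$, $\Sigma=\Sigma_n$ and $K=K_n(z(t,w))$. Since $\operatorname{Re}z\le z^+$, the spectral theorem gives $\|K\|\le N^\epsilon$ and $|Ke_i|^2\le B$, whence $\|K\|_{\tr}\le CN$. Also
\begin{equation}\label{iso}
\|\Sigma\|\le C,\qquad\|\Sigma-sI\|_{\max}\le\delta_n,\qquad\|K\Sigma-\beta I\|_{\max}\le C\delta_n.
\end{equation}
The second bound is the case $w=0$. For the third, write
\[
z(K\Sigma-\beta I)=(K-kI)-(\Sigma-sI).
\]
Divide by $z$ if $|w|\ge\rho$, and apply the Schwarz lemma to each entry if $|w|\le\rho$.

\subsection{Gaussian estimates}
We use three known facts.
\begin{itemize}
\item For locally Lipschitz $Y$ and $q\ge2$, $\|Y-\int Y\,d\gamma\|_{L_q(\gamma)}\le C_q\||\nabla Y|\|_{L_q(\gamma)}$ \cite{Pi}. We call this the Poincar\'e inequality.
\item For $Y,W$ in the Gaussian Sobolev space,
\begin{equation}\label{cov}
\Cov_\gamma(Y,W)=\int_0^1\E\,\nabla Y(f)^\top\nabla W(f')\,d\varrho,
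\end{equation}
where $f'=\varrho f+\sqrt{1-\varrho^2}\tilde f$ and $f,\tilde f$ are independent with law $\gamma$ \cite{HP}.
\item If $g$ is centered Gaussian with covariance $\Sigma\le q\diag(\Sigma_{ii})$, and $\phi_i\ge0$, then \cite[Theorem 1]{CDP}
\begin{equation}\label{dec}
\E\prod_i\phi_i(g_i)\le\prod_i\bigl(\E\phi_i(g_i)^q\bigr)^{1/q}.
\end{equation}
\end{itemize}

Let $\varphi(\xi)=\sgn(\xi)|\xi|^{p-1}/\E|Z|^p$. Fix a smooth even $\omega$ with $\mathbf 1_{[-2,2]}\le\omega\le\mathbf 1_{[-3,3]}$. For $N^{-1}\le h\le1$ put $\chi_h(\xi)=\varphi(\xi)\omega(3\xi/h)$ and $\varphi_h=\varphi-\chi_h$. Both are odd. The function $\chi_h$ is bounded and supported in $[-h,h]$, and
\[
|\varphi_h^{(j)}(\xi)|\le Ch^{-j}(1+|\xi|^p),\qquad j=0,1,2.
\]
Scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product.

\begin{lemma}\label{lem:gauss}
Let $g$ be centered Gaussian with covariance $\Sigma$, where $\|\Sigma\|\le C$ and $\|\Sigma-sI\|_{\max}\le\delta\le s/2$ for some $s=s(t)$, $t\le T$. Put
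\[
y=s^{1-p/2}\varphi(g),\qquad x=(g,y)\in\mathbb R^{2N},\qquad\Gamma=\E xx^\top.
\]
Define $x^h$ in the same way, with $\varphi_h$ for $\varphi$. For deterministic vectors $u$ and matrices $A$:
\begin{itemize}
\item[(a)] $\|\Gamma-\Gamma^\circ\|\le C\delta$, where $\Gamma^\circ=\begin{pmatrix}\Sigma&\Sigma\\\Sigma&\Sigma+\kappa sI\end{pmatrix}$;
\item[(b)] $|\chi_h(g)|^2\prec Nh$ and $u^\top\chi_h(g)\prec\|u\|_\infty+\sqrt h\,|u|$;
\item[(c)] $u^\top x\prec|u|$, $u^\top x^h\prec|u|$ and $x^\top Ax\prec\|A\|_{\tr}$;
\item[(d)] $x^\top Ax-\tr A\Gamma\prec N^{5/6}\|A\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\hat g_i=g_i/\sqrt{\Sigma_{ii}}$, with covariance matrix $P$. Then $\|sP-\Sigma\|\le C\delta$, and $x$ is obtained from $(\hat g,\varphi(\hat g))$ by a diagonal matrix $\sqrt s\,I+O(\delta)$. The function $\varphi$ is odd, $\E Z\varphi(Z)=1$ and $\E\varphi(Z)^2=1+\kappa$. Its Hermite expansion therefore gives
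\[
\E\,\hat g\varphi(\hat g)^\top=P,\qquad\E\,\varphi(\hat g)\varphi(\hat g)^\top=P+\kappa I+E,
\]
where $E_{ii}=0$ and $|E_{ij}|\le\kappa|P_{ij}|^3$. Each absolute row sum of $E$ is at most $C\delta\|P\|^2$, so $\|E\|\le C\delta$.

(b) Inequality \eqref{dec} applies with a bounded $q$. It gives $\E\exp|\chi_h(g)|^2\le(1+Ch)^N$. With $1/\lambda=\|u\|_\infty+\sqrt h|u|$, oddness also gives
\[
\E\exp(\pm\lambda u^\top\chi_h(g))\le\prod_i(1+Ch\lambda^2u_i^2)\le C.
\]
Now use Markov's inequality.

(c) The variable $u^\top x^1$ is centered, and its gradient has norm $\prec|u|$. Apply the Poincar\'e inequality, and pass to $x$ and $x^h$ by (b). The last claim follows from the singular value decomposition of $A$.

(d) Take $h=N^{-1/3}$. By (b) and (c), replacing $x$ by $x^h$ changes the quadratic form by $O_\prec(N^{5/6}\|A\|)$. The gradient of the new form has norm $\prec\|A\|\sqrt N/h=N^{5/6}\|A\|$. Apply the Poincar\'e inequality again.
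\end{proof}

For $g=\R_nf$, denote these objects by $y_n(f)$, $x_n(f)$, $x_n^h(f)$ and $\Gamma_n=\int x_n(f)x_n(f)^\top d\gamma(f)$. Write $x_n=x_n(f_n)$. If $n$ is good, the conditional law of $f_n$ has density at most $M/c_0$ with respect to $\gamma$. So any estimate that holds w.o.p. for $\G_n$-measurable data and an independent Gaussian $f$ also holds for $f=f_n$. In particular, (c) and (d) hold for $x_n$ with $\G_n$-measurable $u$ and $A$.

\subsection{Averaging over the greedy selection}
Fix $h=N^{-1/120}$ and $L=\lfloor Nh^6\rfloor$. Divide the steps into consecutive blocks of length $L$, and let $\bar n$ be the first step in the block containing $n$.

\begin{lemma}\label{lem:avg}
Let $A_n$ be $\G_n$-measurable $2N\times2N$ matrices with $\|A_n\|_{\tr}\le1$. Then
\[
\max_{n_1\le\nu}\biggl|\frac1N\sum_{n<n_1}\bigl(x_n^\top A_{\bar n}x_n-\tr A_{\bar n}\Gamma_{\bar n}\bigr)\biggr|\prec h^{1/3}=N^{-1/360}.
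\]
\end{lemma}

\begin{proof}
We may assume the matrices are real. The estimates within each block are preserved under convex combinations. So in proving them we take $A_{\bar n}=uu'^\top$, with $|u|,|u'|\le1$. Write $u=(u_1,u_2)$, where $u_1,u_2\in\mathbb R^N$.

\smallskip\noindent\emph{Step 1: reduction to smooth functions fixed at time $\bar n$.}
Let $e$ be a $\G_{\bar n}$-measurable vector and put $d_m=(\R_m-\R_{\bar n})^\top e$. If $x_m=(g,y)$, then
\[
d_{m+1}=d_m-\frac{g^\top e}{g^\top y}\R_m^\top y.
\]
Here $g^\top y\ge cN$ w.o.p., and $|d_m|\le C|e|$. Lemma~\ref{lem:gauss}(c) gives $|d_{m+1}|^2-|d_m|^2\prec|e|^2/N$. Consequently
\begin{equation}\label{slowR}
|(\R_n-\R_{\bar n})^\top e|\prec h^3|e|.
\end{equation}

Let $f$ be an independent Gaussian vector. By \eqref{slowR} for coordinate vectors, $\|(\R_n-\R_{\bar n})f\|_\infty\prec h^3$. The gradient in $f$ of $u_2^\top(\varphi_h(\R_nf)-\varphi_h(\R_{\bar n}f))$ is
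\[
\R_n^\top\bigl(u_2\circ[\varphi_h'(\R_nf)-\varphi_h'(\R_{\bar n}f)]\bigr)+(\R_n-\R_{\bar n})^\top\bigl(u_2\circ\varphi_h'(\R_{\bar n}f)\bigr).
\]
The first term has norm $\prec h^{-2}h^3$. The second has norm $\prec h^3h^{-1}$, by \eqref{slowR} applied conditionally on $f$. The function is odd in $f$, so the Poincar\'e inequality shows that it is $\prec h$. Using \eqref{slowR} for $u_1$, and the fact that $s$ changes by $O(h^6)$ in a block, we get
\[
u^\top(x_n^h(f)-x_{\bar n}^h(f))\prec h.
\]

To treat $\chi_h$, put
\[
E_u(f)=\sum_{i:\,|u_{2,i}|>h^{1/3}}\omega\bigl((\R_{\bar n}f)_i/h\bigr).
\]
There are at most $h^{-2/3}$ terms, and $\int E_u\,d\gamma\le Ch^{1/3}$. W.o.p. these coordinates contribute at most $CE_u(f)$ to $|u_2^\top\chi_h(\R_nf)|$. The other coordinates contribute $O_\prec(h^{1/3})$, by Lemma~\ref{lem:gauss}(b). Therefore
\[
x_n(f)^\top A_{\bar n}x_n(f)-x_{\bar n}^h(f)^\top A_{\bar n}x_{\bar n}^h(f)\prec h^{1/3}+E_u(f)+E_{u'}(f).
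\]
This estimate transfers to $f=f_n$. We may also integrate it in $f$ for $n=\bar n$. It thus suffices to prove
\begin{equation}\label{goal}
\frac1N\sum_{n<n_1}\Bigl(Y_{\bar n}(f_n)-\int Y_{\bar n}\,d\gamma\Bigr)\prec h
\end{equation}
for the two choices $Y_{\bar n}(f)=x_{\bar n}^h(f)^\top A_{\bar n}x_{\bar n}^h(f)$ and $Y_{\bar n}=E_u+E_{u'}$. Both are $\prec h^{-2/3}$.

\smallskip\noindent\emph{Step 2: decorrelation.}
Fix $Y=Y_{\bar n}$. Let $\R'_m$ be at most $N$ deterministic projectors, each arising at a good step of some run. Let $\tau'_m>0$ be arbitrary, and put $\mathcal N(f)=\max_m\|\R'_mf\|_p/\tau'_m$. We claim that
\begin{equation}\label{decor}
\Cov_\gamma(Y,\mathbf 1_{\{\mathcal N\le1\}})\prec h^{-2}N^{-1/12}.
\end{equation}

Take $f,f'$ as in \eqref{cov}, and put $Q=\R_{\bar n}\R_m'^\top$, so that $\|Q\|\le C$. Consider
\[
\Theta=\bigl(u_2\circ\varphi_h'(\R_{\bar n}f)\bigr)^\top Q\,\varphi(\R'_mf').
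\]
Replacing the last $\varphi$ by $\varphi_{h'}$, where $h'=N^{-1/3}$, changes $\Theta$ by $O_\prec(h^{-1}N^{1/3})$. The resulting function is odd in $(f,f')$. Its gradient has norm
\[
\prec h^{-2}\|Q\varphi_{h'}(\R'_mf')\|_\infty+h^{-1}/h'\prec h^{-2}N^{1/3},
\]
by Lemma~\ref{lem:gauss}(c). Hence $\Theta\prec h^{-2}N^{1/3}$. The other terms obtained by differentiating $Y$ are of the same kind or are bounded directly by Lemma~\ref{lem:gauss}(c). We conclude that
\begin{equation}\label{grad}
\nabla Y(f)^\top\R_m'^\top\varphi(\R'_mf')\prec h^{-2}N^{1/3}.
\end{equation}

Let $\zeta=N^{-7/12}$. Define $W$ to be $1$ where $\mathcal N\le1$, to be $0$ where $\mathcal N\ge1+\zeta$, and to be affine in $\mathcal N$ in between. For almost every $f'$, the vector $\nabla W(f')$ is a scalar of modulus at most $2/\zeta$ times one of the vectors
\[
\nabla\log\|\R'_mf'\|_p=\frac{\R_m'^\top\varphi(\R'_mf')}{(\R'_mf')^\top\varphi(\R'_mf')}.
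\]
The denominators are at least $cN$ w.o.p. The moments are polynomially bounded because $|\R'_mf'|\ge\dist_2(f',\ker\R'_m)$. Thus \eqref{cov} and \eqref{grad} give
\[
\Cov_\gamma(Y,W)\prec h^{-2}N^{-2/3}/\zeta=h^{-2}N^{-1/12}.
\]
The variable $\log|f|$ is independent of $f/|f|$ and has density at most $C\sqrt N$. By homogeneity of $\mathcal N$,
\[
\gamma(1<\mathcal N\le1+\zeta)\le C\zeta\sqrt N=CN^{-1/12}.
\]
Replacing $W$ by the indicator now proves \eqref{decor}.

\smallskip\noindent\emph{Step 3: summation.}
Let $S$ be the sum of $Y(f_n)-\int Y\,d\gamma$ over the steps $n<\nu$ of one block. In the ordered model $\E[S\,|\,\G_{\bar n}]=0$.

In the greedy model, fix a vector $\xi$ of $\F$ that is unselected at time $\bar n$. Condition on $\G_{\bar n}$ and on all the other vectors. Mark by primes the run on $\F\setminus\{\xi\}$. The two runs agree until $\xi$ is selected. Up to a null set, $\xi$ therefore contributes to $S$ exactly when
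\[
\xi\in\cC'_{\bar n}\setminus\cC'_{\min\{\bar n+L,\nu'\}}.
\]
These nested sets are fixed under the conditioning and are defined by good steps. Also $\xi$ has law $\gamma(\cdot\,|\,\cC'_{\bar n})$. Applying \eqref{decor} to both sets and summing over $\xi$ gives
\[
\E[S\,|\,\G_{\bar n}]\prec\frac M{c_0}h^{-2}N^{-1/12}\prec Lh^2.
\]

In both models $S\prec Lh^{-2/3}$. Truncate the block sums at $N^\theta Lh^{-2/3}$ and apply Azuma's inequality. The complete blocks contribute $O_\prec(h^2+h^{-2/3}\sqrt{L/N})$ to \eqref{goal}. An incomplete block contributes $O_\prec(h^{-2/3}L/N)$. This proves \eqref{goal}.
\end{proof}

\subsection{One step of the algorithm}
Let $n<\nu$ and $w\in\mathcal D_t$. Write $x_n=(g,y)$, $\Sigma=\Sigma_n$, $K=K_n(z)$ and $H=I+zK=(I-z\Sigma)^{-1}$. Since $\R_{n+1}=(I-gy^\top/g^\top y)\R_n$,
\begin{equation}\label{sigma}
\Sigma_{n+1}=\Sigma-U_0D_0^{-1}U_0^\top,\qquad U_0=[g,\Sigma y],\quad D_0=\begin{pmatrix}0&g^\top y\\g^\top y&y^\top\Sigma y\end{pmatrix}.
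\end{equation}
Put $U=HU_0=[Hg,Ky]$ and
\[
D=D_0+zU_0^\top HU_0=\begin{pmatrix}z\,g^\top Hg&g^\top Hy\\g^\top Hy&y^\top Ky\end{pmatrix}.
\]
We have $H\Sigma=K$ and $\|H\|_{\tr}+\|K\|_{\tr}\le CN$. So Lemma~\ref{lem:gauss}(a),(d) and \eqref{iso} give, w.o.p.,
\begin{equation}\label{Dbar}
\frac DN=\bar D+O(\delta_n+N^{-1/7}),\qquad\bar D=\begin{pmatrix}w&k\\k&\beta+\kappa sk\end{pmatrix}.
\end{equation}
The determinant $\det\bar D=-ks(1-\kappa w)$ is bounded away from zero. The Woodbury identity now yields
\[
K':=K_{n+1}(z)=K+\Delta,\qquad\Delta=-UD^{-1}U^\top,\qquad\|K'\|\prec N^{2\epsilon}.
\]
Suppose that $z$ moves along a characteristic or along $z^+$, and takes the value $z'$ at step $n+1$. Then w.o.p., in operator norm,
\begin{equation}\label{move}
K_{n+1}(z')=K'\bigl(I-(z'-z)K'\bigr)^{-1}=K'+\frac{\dot z}NK'^2+O(N^{-3/2}).
\end{equation}

Along $z^+$, positive definiteness is preserved. Indeed, $D_0$ has signature $(1,1)$, so $I-z\Sigma_{n+1}$ has at most one nonpositive eigenvalue. Its determinant is $\det(I-z\Sigma)\det D/\det D_0>0$, so it has none. The commuting factor $I-(z'-z)K'$ is also positive definite. Hence so is $I-z'\Sigma_{n+1}$.

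The matrix $-U\bar D^{-1}U^\top$ is linear in $x_nx_n^\top$. Substituting $\Gamma^\circ$ for $x_nx_n^\top$ turns it into
\[
\mathcal A=\frac{(\beta+\kappa sk)H\Sigma H-2kH\Sigma K+wK(\Sigma+\kappa sI)K}{ks(1-\kappa w)}.
\]
Use $H\Sigma H=K+zK^2$, $H\Sigma K=K^2$, $wK^2\Sigma=k(K^2-K\Sigma)$ and $z\beta=k-s$ to obtain
\begin{equation}\label{drift}
\mathcal A=-vK^2+\frac{\kappa}{1-\kappa w}K+\frac{\beta K-kK\Sigma}{ks(1-\kappa w)}.
\end{equation}
With $\dot k$ from \eqref{char}, it follows from \eqref{iso} that
\begin{equation}\label{cancel}
\|\mathcal A+vK^2-\dot kI\|_{\max}\le C\delta_n.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:main}}
\emph{Step 1: condition (G1).}
Follow the curve $z^+$. Put $J_n=I+K_n(z^+(n/N))$, so that w.o.p. $J_n\ge I$ for all $n\le\nu$. Put $\mu_r=\mu_r(n)=N^{-1}\tr J_n^r$. For $n<\nu$ we have $\mu_2\le C$ and $\mu_r\le\mu_{r+1}\le2N^\epsilon\mu_r$.

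Write $J=J_n$ and expand $\tr(J+\Delta)^r$. Lemma~\ref{lem:gauss}(c) gives $\|D^{-1}U^\top J^iU\|\prec\mu_{i+2}$. A term with $j\ge2$ factors $\Delta$ is therefore
\[
\prec\prod_{l=1}^j\mu_{i_l+2}\le\mu_2^{j-1}\mu_{r-j+2}\le C\mu_r,\qquad\text{where }\sum_li_l=r-j,
\]
by log-convexity of moments.

In the linear term, replacing $D$ by $N\bar D$ costs $O_\prec(N^{-1/500}\mu_{r+1})=O_\prec(\mu_r)$. Let
\[
\Xi=-\diag(z,1)\,\bar D^{-1}\diag(z,1),
\]
a smooth function of $t$. We have $K=J-I$ and $H=zJ+(1-z)I$. Thus the matrix of the quadratic form $x_n\mapsto-\tr(J^{r-1}U\bar D^{-1}U^\top)$ differs from $\Xi\otimes J^{r+1}$ by $O(\tr J^r)$ in trace norm. Finally, \eqref{move} changes each eigenvalue $\lambda$ of $J+\Delta$ to $\lambda(1+\dot z^+\lambda/N+O(1/N))$. Altogether,
\begin{equation}\label{pot}
\tr J_{n+1}^r-\tr J^r=\frac rN\Bigl[x_n^\top(\Xi\otimes J^{r+1})x_n+\dot z^+\tr J^{r+1}\Bigr]+O_\prec(\mu_r).
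\end{equation}
The same comparison of forms, with Lemma~\ref{lem:gauss}(a) and \eqref{drift}, gives
\begin{equation}\label{potmean}
\tr\bigl[(\Xi\otimes J^{r+1})\Gamma_n\bigr]=-v\tr J^{r+1}+O(\tr J^r).
\end{equation}

We next check that these forms vary slowly. By \eqref{pot}, the trace of each fixed power of $J_n$ changes by a factor $1+O_\prec(N^\epsilon h^6)$ within a block. By \eqref{move} and Lemma~\ref{lem:gauss}(c),
\[
\tr Q(J_{n+1}-J_n)\prec N^{4\epsilon-1}\|Q\|_{\tr}
\]
for every $\G_n$-measurable $Q$. Convexity of $\lambda^j$ gives, for $\lambda,\mu>0$,
\[
(\lambda^j-\mu^j)^2\le\lambda^{2j}-\mu^{2j}-2j\mu^{2j-1}(\lambda-\mu).
\]
Sum this over the pairs of eigenvalues of $J_n$ and $J_{\bar n}$, weighted by the squared inner products of their eigenvectors. The result is
\begin{align*}
\|J_n^j-J_{\bar n}^j\|_{\rm HS}^2&\le\tr J_n^{2j}-\tr J_{\bar n}^{2j}-2j\tr J_{\bar n}^{2j-1}(J_n-J_{\bar n})\\
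&\prec N^{4\epsilon}h^6\tr J_{\bar n}^{2j}.
\end{align*}
Take $r=2j-1$ and $P_n=J_n^{r+1}/\tr J_n^r$. Then $\tr P_n\le2N^\epsilon$, and the Cauchy--Schwarz inequality gives $\|P_n-P_{\bar n}\|_{\tr}\prec N^{3\epsilon}h^3$.

Divide \eqref{pot} by $\tr J_n^r$ and sum over $n$. Replace $\Xi\otimes P_n$ by its value at $\bar n$ and apply Lemma~\ref{lem:avg}. The total error is $O_\prec(N^{3\epsilon}h^3+N^{\epsilon-1/360})$. By \eqref{potmean} and \eqref{top}, for each $\theta\in(0,1)$, w.o.p.
\[
\log\frac{\mu_r(n'')}{\mu_r(n')}\le1+\frac1N\sum_{n'\le n<n''}\bigl(N^\theta-c\tr P_n\bigr)\qquad\text{for all }n'\le n''\le\nu.
\]
Note that $\tr P_n=\mu_{r+1}/\mu_r\ge\mu_r^{1/r}$. Given $n''$, let $n'\le n''$ be the last time at which $\mu_r\le N^{2\theta r}$. It exists since $\mu_r(0)\le C$. Every summand after the first is negative, so $\mu_r(n'')\le e^2N^{2\theta r}$. Now $\|J_n\|\le(N\mu_r)^{1/r}$, and $\theta$ and the odd integer $r$ are arbitrary. Hence
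\begin{equation}\label{noout}
\max_{n\le\nu}\|K_n(z^+(n/N))\|\prec1.
\end{equation}
In particular, (G1) holds at $\nu$ w.o.p.

\smallskip\noindent\emph{Step 2: condition (G3).}
For each $n_1\le TN$, take a $1/N$-net in $\mathcal D_{n_1/N}$, and follow the characteristic from each of its points back to time $0$. There are polynomially many such paths. By \eqref{noout}, restricting the supremum in $\delta_{n_1}$ to the net costs $O_\prec(1/N)$ for $n_1\le\nu$.

Fix a path and indices $i,j$. Write $K_n$ and $k_n$ for the values on the path, and put $X_n=(K_n-k_nI)_{ij}$, so that $X_0=0$. By \eqref{noout}, $\|K_n\|\prec1$. Also $|U^\top e_i|\prec1$ and $|\Delta e_i|\prec N^{-1/2}$. Therefore \eqref{Dbar} and \eqref{move} give
\begin{equation}\label{incr}
\begin{split}
N(X_{n+1}-X_n)={}&\bigl(-U\bar D^{-1}U^\top+vK_n^2-\dot kI\bigr)_{ij}\\
&+O\bigl(\delta_n(|U^\top e_i|^2+|U^\top e_j|^2)\bigr)+O_\prec(N^{-1/7}).
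\end{split}
\end{equation}
The right side is $\prec1$. Applying this to all paths gives $\delta_n\le\delta_{\bar n}+O_\prec(h^6)$.

For $d_m=(K_m-K_{\bar n})e_i$, Lemma~\ref{lem:gauss}(c) and \eqref{move} give $|d_{m+1}|^2-|d_m|^2\prec1/N$, as in the proof of \eqref{slowR}. Hence $|(K_n-K_{\bar n})e_i|\prec h^3$. In \eqref{incr} we may thus replace everything except $x_n$ by its value at $\bar n$, at a cost of $O_\prec(h^3)$.

After this replacement, both $(U\bar D^{-1}U^\top)_{ij}$ and $\delta_{\bar n}(|U^\top e_i|^2+|U^\top e_j|^2)$ are quadratic forms in $x_n$. Their matrices are $\G_{\bar n}$-measurable, and by (G2) their trace norms are at most $C$ and $C\delta_{\bar n}$, respectively. Apply Lemma~\ref{lem:avg} to both, followed by Lemma~\ref{lem:gauss}(a) and \eqref{cancel}. Taking the maximum over paths and entries, we obtain
\[
\delta_{n_1}\le\frac CN\sum_{n<n_1}\delta_{\bar n}+O_\prec(N^{-1/360}),\qquad n_1\le\nu.
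\]
The discrete Gronwall inequality gives $\max_{n\le\nu}\delta_n\prec N^{-1/360}$. So (G3) holds at $\nu$ w.o.p., which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:law}}
Take $T>t$ and work on the event of Proposition~\ref{prop:main}. The nonzero eigenvalues $\lambda_i$ of $\Sigma_n$ are bounded by (G1). For small $w>0$ and $\lambda=1/z(t,w)$, condition (G3) gives
\[
\frac1{N-n}\sum_i\frac1{\lambda-\lambda_i}=\frac1\lambda\Bigl(1+\frac{z\tr K_n(z)}{N-n}\Bigr)\longrightarrow\frac1\lambda\Bigl(1+\frac{\kappa w}b\Bigr).
\]
By \eqref{invz}, $\kappa w$ is the smaller root of $(\lambda-1)\xi^2-(\lambda-1-a+b)\xi+b(1+a)$. Thus
\[
\kappa w=\frac{\lambda-1-a+b-\sqrt{(\lambda-\lambda_+)(\lambda-\lambda_-)}}{2(\lambda-1)}.
\]
For measures on a fixed compact set, convergence of the Stieltjes transforms for all large $\lambda$ implies weak convergence. Stieltjes inversion gives the stated density, and the mass at $1$ is $(b-a+|b-a|)/(2b)$.\qed

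\subsection{Proof of Theorem~\ref{thm:norm}}
The upper bound follows from (G1) and \eqref{top} on taking $\eta$ small. For the lower bound, by compactness, it suffices to consider sequences of outcomes in the overwhelming events above, with $n\ge1$ and $n/N\to t\in[0,T]$. If $t>0$, the preceding proof applies, and $\lambda_+(t)$ lies in the support of the limit.

Let $t=0$. By \eqref{sigma}, \eqref{iso} and Lemma~\ref{lem:gauss}, w.o.p. for all $m<TN$,
\[
\tr\Sigma_{m+1}-\tr\Sigma_m=\frac{|g|^2\,y^\top\Sigma_my}{(g^\top y)^2}-\frac{2g^\top\Sigma_my}{g^\top y}=\kappa s-\frac{\beta(m/N,0)}s+o(1).
\]
For $m=o(N)$ this is $\kappa-1+o(1)$. Let $Q$ be the orthogonal projector onto $V_n^\perp$. The operator $\R_n-Q$ vanishes on $V_n$ and has range in $V_n$. Its rank is thus at most $n$, and
\[
\|\R_n\|^2=1+\|\R_n-Q\|^2\ge1+\frac{\tr\Sigma_n-(N-n)}n=1+\kappa+o(1).
\]
This matches $\lambda_+(0)=1+\kappa$. Finally, $\sqrt{\lambda_+}\le1+a+b=1+\kappa$ by the inequality of arithmetic and geometric means.\qed

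\subsection{Proof of Theorems~\ref{thm:res} and~\ref{thm:rot}}
Let $n$ be good, let $f$ be an independent Gaussian vector, and write $x_n(f)=(g,y)$. Lemma~\ref{lem:gauss}(a),(d) gives, w.o.p.,
\[
s^{1-p/2}\,\frac{\|\R_nf\|_p^p}{\E|Z|^p}=g^\top y=Ns\bigl(1+O(N^{-1/500})\bigr).
\]
Also $\dist_2(f,V_n)^2=N(1-t)(1+O(N^{-1/3}))$ w.o.p., by concentration of the chi-squared distribution. By (G0), both estimates hold for all unselected elements of $\F$. This proves Theorem~\ref{thm:res}.

The operator $\R_n$ depends only on the flag $V_1\subset\dots\subset V_n$. In Theorem~\ref{thm:rot} this flag is uniformly distributed, as in the ordered model, so the preceding proofs apply. Let $f=Oh$, where $h\in\mathcal K\setminus\spn\{h_0,\dots,h_{n-1}\}$. Given the flag, the component of $f$ in $V_n^\perp$ has a uniformly distributed direction. Hence $\|\R_nf\|_p/\dist_2(f,V_n)$ has the same conditional law as for an independent Gaussian vector. A union bound over $h$ and $n$ finishes the proof, since both sides vanish for $f\in V_n$.\qed

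\subsection{Proof of Corollary~\ref{cor:oga}}
We use Szarek's volume argument \cite{Sz}. Put $\|f\|_*=\|f\|_1/\sqrt N\le|f|$. The mean of $\|f\|_*^{-N}$ over the Euclidean sphere is the ratio of the volumes of the two unit balls, which is at most $C^N$.

Suppose that a subspace of dimension $d$ contains a Euclidean unit vector with $\|f\|_*\le\alpha<1$. A cap of radius $\alpha$ around that vector shows that the corresponding mean over the sphere of the subspace is at least $(2\alpha)^{-N}(\alpha/3)^d$. By Markov's inequality, this happens for a uniformly random subspace with probability at most $(6C)^N\alpha^{N-d}$.

There are at most $2^{C_0N}$ subspaces spanned by at most $TN+1$ elements of $\F$. For a small enough constant $\alpha$, w.o.p. every vector $f$ in each of them satisfies
\begin{equation}\label{kashin}
\|f\|_p\ge N^{1/p-1}\|f\|_1\ge\alpha N^{1/p-1/2}|f|.
\end{equation}
For an unselected $f\in\F$ this gives
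\[
\dist_p(f,V_n)\ge\alpha N^{1/p-1/2}\dist_2(f,V_n)\ge cN^{1/p}.
\]
Together with Theorem~\ref{thm:res} and $f-\R_nf\in V_n$, this proves the first part. If $p<2$ and $f\in V_n$, then \eqref{kashin} gives
\[
\|\R_mf\|_p\le N^{1/p-1/2}\|\R_m\|\,|f|\le\alpha^{-1}\|\R_m\|\,\|f\|_p.
\]
Theorem~\ref{thm:norm} proves the second part.\qed

\begin{thebibliography}{99}

\bibitem{BMNP} M.~Barrault, Y.~Maday, N.~C.~Nguyen, and A.~T.~Patera. An `empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations. \emph{C. R. Math. Acad. Sci. Paris} 339 (2004).

\bibitem{BSS} J.~Batson, D.~A.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012).

\bibitem{BCD} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. \emph{SIAM J. Math. Anal.} 43 (2011).

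\bibitem{CT} D.~Chafa\"{\i} and K.~Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170 (2018).

\bibitem{CDP} W.-K.~Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280 (2015).

\bibitem{CS} X.~Cheng and A.~Singer. The spectrum of random inner-product kernel matrices. \emph{Random Matrices Theory Appl.} 2 (2013).

\bibitem{DW} A.~Dereventsov and C.~G.~Webster. The Natural Greedy Algorithm for reduced bases in Banach spaces. arXiv:1905.06448 (2019).

\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37 (2013).

\bibitem{Gi} M.~A.~Gilles. Convergence rates for pivoted QR and LU. arXiv:2607.26863 (2026).

\bibitem{HP} C.~Houdr\'e and V.~P\'erez-Abreu. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. \emph{Ann. Probab.} 23 (1995).

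\bibitem{HT} H.~Huang and K.~Tikhomirov. Average-case analysis of the Gaussian elimination with partial pivoting. \emph{Probab. Theory Related Fields} 189 (2024).

\bibitem{LS} Y.~T.~Lee and H.~Sun. Constructing linear-sized spectral sparsification in almost-linear time. \emph{SIAM J. Comput.} 47 (2018).

\bibitem{MMT} Y.~Maday, O.~Mula, and G.~Turinici. Convergence analysis of the generalized empirical interpolation method. \emph{SIAM J. Numer. Anal.} 54 (2016).

\bibitem{Mi} P.~M.~Mili\v{c}i\'c. On the Gram--Schmidt projection in normed spaces. \emph{Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat.} 4 (1993).

\bibitem{Pi} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{SW} P.~von Soosten and S.~Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24 (2019).

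\bibitem{Sz} S.~J.~Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell^1_n$. \emph{Bull. Acad. Polon. Sci.} 26 (1978).

\bibitem{TS} L.~N.~Trefethen and R.~S.~Schreiber. Average-case stability of Gaussian elimination. \emph{SIAM J. Matrix Anal. Appl.} 11 (1990).

\bibitem{Wa} K.~W.~Wachter. The limiting empirical measure of multiple discriminant ratios. \emph{Ann. Statist.} 8 (1980).

\end{thebibliography}

\end{document}
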